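# SORTING THE SAMPLE DESTROYS ROOT-n ESTIMATION OF REGRESSION INTEGRALS UNDER AN UNKNOWN SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_i=g(x_i)+e_i$, with normal errors and $g$ in a Hölder ball of order $s>D/2$ on $[0,1]^D$. The design follows an unknown rule that may use earlier responses. We study the minimax error of estimating $\int wg$ for a fixed bounded $w\neq0$.

For $D=1$ and designs whose largest gap is at most $q/n$, $q>1$, the error has order $n^{-1/2}$ if the order of observation is known. It has exact order $n^{-s/(2s+1)}$ if only the sorted sample is known.

In any dimension, let uniform covariates be sampled with probabilities in $[a,b]$, $0<a<b\le1$, and let the time of each observation be known only up to one of $B$ equal periods. The error is then $n^{-1/2}+\rho^Bn^{-s/(2s+D)}$, within a factor $O(\sqrt{\log n})$, where $\rho=(b-a)/(b+a)$. This gives a sharp threshold, of order $\log n$, for the number of periods needed for root-$n$ estimation.

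**Key Words:** Nonparametric regression, sequential design, linear functional, minimax rate.

---

Observations are taken one after another from the model

$$Y_i=g(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in[0,1]$ and the errors are i.i.d. with mean zero. Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted design points and $Y_{(i)}$ their responses. Put $x_{(0)}=0$, $x_{(n+1)}=1$ and $\delta_n=\max_i(x_{(i)}-x_{(i-1)})$. For a bounded density $k$ of compact support, the estimator of Cheng and Lin [1] (see also [3]) is

$$g_n(x)=\sum_{i=1}^nY_{(i)}\int_{x_{(i-1)}}^{x_{(i)}}a_n^{-1}k\Big(\frac{x-z}{a_n}\Big)\,dz. \tag{2}$$

Fang [2] treats its strong convergence when $E|e_1|^p<\infty$, $p>1$, and asks of the fixed design only that $\delta_n=O(1/n)$. Formula (2) is a quadrature rule for

$$J(g)=\int w(z)g(z)\,dz, \tag{3}$$

with $w$ the scaled kernel. It uses only the *sorted sample*, by which we mean the multiset of pairs $(x_i,Y_i)$ without their time indices.

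A *sequential rule* chooses $x_i$ from the earlier observations and independent randomization. We call it *blind* if it ignores the responses.

For sequential rules, the condition on $\delta_n$ does not make (2) consistent. Take $g=0$ and $n=2N$, and observe first at $j/N$, $j\le N$. For each $j$ take one more observation, at $j/N-n^{-2}$ if $Y_j<0$ and at $0$ otherwise. Then $\delta_n\le2/n$, but each negative response of the first stage loses nearly all its weight to a fresh one. If $a_n\to0$ and $na_n\to\infty$, the weak law of large numbers gives $g_n(x)\to Ee_1^+$ in probability for $0<x<1$.

It is natural to look for a better function of the sorted sample. We show that none recovers the root-$n$ rate for (3), at any finite smoothness. We then determine, for randomized experiments, how much of the time order must be kept.

Estimators with spacing weights have been extended to very general dependent designs [4], with errors that remain centered given the whole design. The study of feedback from the responses includes Lai and Wei [5], and the bias that feedback causes in sample means is well known [6]. The corrections of Deshpande et al. [7] use the order of observation, and those of Hadad et al. [8] use the sampling probabilities. The lower bounds in [9], [10], [11] show that feedback can increase the error in linear and kernel regression even when the ordered data are available. In our models the ordered data give the parametric rate, and the whole loss comes from forgetting the order. For i.i.d. data, where order carries no information, minimax rates for functionals like (3) are studied by Robins et al. [12]. I know of no earlier minimax result separating sorted from ordered data.

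We use the following conventions.

* The errors are $N(0,1)$, and $e_i$ is independent of everything that precedes the observation of $Y_i$.
* The weight $w$ is a fixed measurable function on $[0,1]^D$ with $|w|\le1$ and $\int|w|>0$.
* With $r$ the largest integer smaller than $s$, the class $\mathcal H$ consists of the functions whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, those of order $r$ being Hölder with exponent $s-r$ and constant $1$.
* The *minimax error* is $\inf_T\sup E|T-J(g)|$. The supremum is over $g\in\mathcal H$ and the admitted rules. The infimum is over all estimators, possibly randomized, based on the stated data.
* Positive constants $c,C$ depend only on $s,D,w$ and the numbers $q,a,b$ below. All bounds are for $n$ larger than a constant of the same kind.

**Theorem 1.** *Let $D=1$, $s>1/2$ and $q>1$. Admit all sequential rules for which $\delta_n\le q/n$ always holds. The minimax error has exact order*

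(i) $n^{-1/2}$ *for the sample in its order of observation;*

(ii) $n^{-1/2}$ *for the sorted sample, if only blind rules are admitted;*

(iii) $n^{-s/(2s+1)}$ *for the sorted sample.*

*The lower bound in (iii) already holds for two-stage rules.*

Thus sorting makes an integral of $g$ as hard to estimate as the whole function.

In the second model, $x_i$ is uniform on $[0,1]^D$ and independent of the past. The rule sets $A_i=1$ with probability $\pi_i(x_i)$ and $A_i=0$ otherwise. The response is seen only if $A_i=1$. The function $\pi_i$ may depend on the past and on independent randomization, subject to

$$a\le\pi_i\le b,\qquad\text{where } 0<a<b\le1 \text{ are known}. \tag{4}$$

The $\pi_i$ are not recorded. Observation $i$ belongs to period $\lceil iB/n\rceil$. The *$B$-period data* consist of the multiset of records $(x_i,A_i,A_iY_i)$ of each period. So $B=1$ keeps none of the order and $B=n$ keeps all of it.

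**Theorem 2.** *Let $D\ge1$, $s>D/2$ and $\rho=(b-a)/(b+a)$. Let $R_n(B)$ be the minimax error for $B$-period data over all rules satisfying (4). For all $1\le B\le n$ and $0<\alpha\le1$,*

$$c\Big\{n^{-1/2}+\rho^B(n\log n)^{-\frac{s}{2s+D}}\Big\}\le R_n(B)\le C\Big\{(\alpha n)^{-1/2}+\rho^{(1-\alpha)B}n^{-\frac{s}{2s+D}}\Big\}. \tag{5}$$

*In particular, fix $\eta\in(0,1)$ and put*

$$B_n^*=\frac{D\log n}{2(2s+D)\log(1/\rho)}.$$

*If $B\ge(1+\eta)B_n^*$, then $R_n(B)$ has order $n^{-1/2}$. If $B\le(1-\eta)B_n^*$, then $\sqrt n\,R_n(B)$ grows at least as a positive power of $n$. Over blind rules, the minimax error has order $n^{-1/2}$ already for $B=1$.*

Take $\alpha=1/B$ when $B\le2B_n^*$, and $\alpha=1/2$ otherwise. Then (5) shows that $R_n(B)$ is always within a factor $C\sqrt{\log n}$ of $n^{-1/2}+\rho^Bn^{-s/(2s+D)}$. I have not determined the exact logarithmic factor.

The case $B=1$ covers every procedure whose distribution is unchanged by permuting the records. Examples are matching, series regression, and doubly robust estimation with estimated probabilities and random sample splitting. The upper bounds in both theorems use only that the errors have mean zero and variance at most one.

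It is essential that the rule is unknown. For a known rule the sorted sample is sufficient for $g$, so the Rao–Blackwell theorem transfers the rate in Theorem 1(i) to it. As is usual with a nuisance parameter, our lower bounds use priors under which the rule and $g$ are dependent.

We need two lemmas. In the first model put $A_i=1$. For $1/h$ an integer, partition $[0,1]^D$ into $K=h^{-D}$ cubes $Q$ of side $h$. Let $V_h\subset L^2$ be the space of functions that are polynomials of degree at most $r$ on each cube. For a set $\Gamma$ of indices, define an operator on $V_h$ by

$$\langle G_\Gamma u,f\rangle=\frac1{|\Gamma|}\sum_{i\in\Gamma}A_iu(x_i)f(x_i).$$

Write $G$ when $\Gamma=\{1,\dots,n\}$. Let $\hat g_h$ be the least squares fit from $V_h$, of minimal norm if it is not unique. It does not use the order. All our estimators of $J(g)$ are clipped to $[-1,1]$, which cannot increase their error.

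**Lemma 1.** *Let $\mathcal E$ be the event that all eigenvalues of $G$ are at least a given constant $c>0$. For every rule,*

$$E\|\hat g_h-g\|_2 1_{\mathcal E}\le C\{h^s+(nh^D)^{-1/2}\}. \tag{6}$$

*For every blind rule,*

$$E|J(\hat g_h)-J(g)|1_{\mathcal E}\le C\{h^s+n^{-1/2}\}. \tag{7}$$

**Proof:** Taylor's formula gives $g_h\in V_h$ with $\|g-g_h\|_\infty\le Ch^s$. On $\mathcal E$ we have $\hat g_h-g_h=f_0+G^{-1}M$. Here $f_0$ is the least squares fit to $g-g_h$, and $M\in V_h$ is defined by $\langle M,f\rangle=n^{-1}\sum A_ie_if(x_i)$.

A least squares fit does not increase the empirical norm, so $c\|f_0\|_2^2\le\langle Gf_0,f_0\rangle\le Ch^{2s}$. An orthonormal basis $(p_l)$ of $V_h$ satisfies $\sum_lp_l(x)^2\le Ch^{-D}$. Each $\langle M,p_l\rangle$ is a sum of martingale differences. Hence $E\|M\|_2^2\le C/(nh^D)$, which proves (6).

For a blind rule, condition on the design and let $w_h$ be the projection of $w$ on $V_h$. On $\mathcal E$, the variable $J(G^{-1}M)$ has conditional mean zero and variance $\langle G^{-1}w_h,w_h\rangle/n\le C/n$. This proves (7). ∎

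The next lemma is the standard method of two mixtures; compare [12].

**Lemma 2.** *Let $P_0,P_1$ arise from two priors on pairs consisting of a function in $\mathcal H$ and an admitted rule. Suppose that the total variation distance between the two laws of the available data tends to zero. Suppose also that the two means of $J(g)$ differ by $\Delta_n>0$, and that both standard deviations are $o(\Delta_n)$. Then the minimax error is at least $\Delta_n/7$ for large $n$.*

**Proof:** Given $T$, choose the prior whose mean is nearer to $T$. Under one of the priors this choice is wrong with probability at least $1/2-o(1)$. By Chebyshev's inequality, under that prior $|T-J(g)|\ge\Delta_n/3$ with probability at least $1/2-o(1)$. ∎

Our priors are built from bumps. Fix a smooth $\psi\not\equiv0$, with $0\le\psi\le1$, supported in $(0,1)^D$. Let $\psi_Q$ be its rescaled copy on $Q$, with the sign chosen so that $J(\psi_Q)\ge0$. For small $h$ and some constant $c_0\in(0,1]$,

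$$J(\psi_Q)\le\frac1K,\qquad\sum_QJ(\psi_Q)\ge c,\qquad\sum_Qt_Q\psi_Q\in\mathcal H\ \text{ if }\ \max_Q|t_Q|\le c_0h^s. \tag{8}$$

Indeed, the middle sum tends to $\int\psi\int|w|$. This is clear for continuous $w$, and follows in general by approximation in $L^1$.

The lower bound $cn^{-1/2}$ holds in every case of both theorems. Fix a blind rule and $g_1\in\mathcal H$ with $J(g_1)\ne0$. The laws of the ordered data under $g=0$ and $g=n^{-1/2}g_1$ have Kullback–Leibler divergence at most $1/2$. Their total variation distance is therefore at most $1/2$, and the two-point bound applies.

**Proof of Theorem 1:** For (i), divide $[0,1]$ into $N=\lfloor n/(2q)\rfloor$ equal intervals. Each contains a design point. Give the first observation in each interval the integral of $w$ over that interval as its weight, and give all other observations weight zero. The weight of $Y_i$ is known before $e_i$ is drawn, so the noise term has second moment at most $1/N$. The remaining error is at most $N^{-\min(s,1)}$. This proves (i).

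Next let $nh\to\infty$. Divide each cell $Q$ of length $h$ into $M=\lfloor nh/(2q)\rfloor$ equal intervals, and select one design point in each. Uniformly over polynomials $f$ of degree at most $r$, the Riemann sum of $f^2$ at these points is $(1+O(1/M))\int_Qf^2$. Thus the eigenvalues of $G$ are always at least $1/(3q)$. Now (7) with $h\asymp n^{-1/(2s)}$ proves (ii), and (6) with $h\asymp n^{-1/(2s+1)}$ gives the upper bound in (iii).

It remains to prove the lower bound in (iii). Let $\varphi$ be the standard normal density, $\varphi_+=\varphi1_{(0,\infty)}$ and $\varphi_-=\varphi-\varphi_+$. For $\theta\in\Theta=\{-2,0,1,2\}$ define

$$\begin{aligned}d_{-2}(y)&=\varphi_-(y-2), & d_0(y)&=-\varphi_-(y)-\varphi_-(y-2),\\ d_1(y)&=\varphi(y-1), & d_2(y)&=-\varphi_+(y).\end{aligned}$$

Substitution gives

$$\sum_\theta d_\theta(y)=\varphi(y-1)-\varphi(y),\qquad\sum_\theta d_\theta(y-\theta)=0,\qquad|d_\theta(y)|\le e^8\varphi(y-\theta). \tag{9}$$

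Fix $\beta\in(0,1/2)$ with $1+2\beta<q$. Define a prior $p$ on $\Theta$ and functions $r_\theta$ by

$$p_\theta=\frac14+\lambda\big(1_{\{\theta=1\}}-1_{\{\theta=0\}}\big),\qquad p_\theta\,r_\theta(y)=\frac\beta4+\lambda\frac{d_\theta(y)}{\varphi(y-\theta)}. \tag{10}$$

For $P_0$ take $\lambda=0$. For $P_1$ take $\lambda=\beta e^{-8}/8$. In both cases $0\le r_\theta\le1$.

Take $K=\lceil c_1n^{1/(2s+1)}\rceil$ cells, closed on the right, and $m=\lceil n/(qK)\rceil+1$. Each cell contains $m$ of the sites $l/(Km)$, $1\le l\le Km$. Put $\omega^2=\sum_{l=1}^m\psi(l/m)^2\asymp m$. Draw the $\theta_Q$ independently from $p$, and set

$$g=\omega^{-1}\sum_Q\theta_Q\psi_Q.$$

If $c_1$ is small, then $g\in\mathcal H$ by (8). The values of $\psi_Q/\omega$ at the sites of $Q$ form a unit vector $v\in\mathbb R^m$ with $\sum v_l^4\le C/m$.

The rule paired with $(\theta_Q)$ first observes once at every site. Let $Y\in\mathbb R^m$ be the responses in $Q$, and let $W=\langle v,Y\rangle$, which is $N(\theta_Q,1)$. With probability $r_{\theta_Q}(W)$, the rule observes once more at every site of $Q$ and obtains $Y'$. We adjust the total to $n$ observations at the end. Until then the cells are independent, and we compare the two laws of the sorted data of one cell.

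On the event that the cell is not repeated, $W$ has subdensity

$$\sum_\theta p_\theta\{1-r_\theta(y)\}\varphi(y-\theta).$$

By the first identity in (9), this does not depend on $\lambda$. The component of $Y$ orthogonal to $v$ is independent standard normal noise. Hence the two laws agree on this event.

Now work under $P_0$, conditionally on repetition. The likelihood ratio of $P_1$ to $P_0$ for $(\theta,Y,Y')$ on this event is $1+Z$, where

$$Z=\frac{4\lambda}{\beta}\,\frac{d_\theta(W)}{\varphi(W-\theta)},\qquad|Z|\le\frac12.$$

Put $U=(Y+Y')/\sqrt2$ and $V=(Y-Y')/\sqrt2$. Then $V$ is standard normal and independent of $(\theta,U)$. The sorted data are equivalent to $(U,|V|)$, where $|V|=(|V_1|,\dots,|V_m|)$.

Let $W'=\langle v,Y'\rangle$. The signed measure $E[Z;\,W+W'\in dy]$ has density proportional to

$$\sum_\theta d_\theta*\varphi(\cdot-\theta)=\Big\{\sum_\theta d_\theta(\cdot-\theta)\Big\}*\varphi=0.$$

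The component of $U$ orthogonal to $v$ is independent of $(\theta,W,W')$, so $E[Z\mid U]=0$. Since $W=\langle v,U+V\rangle/\sqrt2$, it follows that

$$E[Z\mid U,V]=f_U(\langle v,V\rangle),\qquad|f_U|\le\tfrac12,\qquad\int f_U\varphi=0.$$

Fix $U$, and let $f_k$, $k\ge1$, be the coefficients of $f_U$ in the orthonormal Hermite basis. Conditioning on $|V|$ amounts to averaging over independent fair signs $\sigma_l$. Put $R=\sum\sigma_lv_l^2$. Given the signs, $\langle v,V\rangle$ and $\sum\sigma_lv_lV_l$ are standard normal with correlation $R$. Also $|R|\le1$, $ER=0$ and $ER^2=\sum v_l^4$. Mehler's formula therefore gives

$$E\Big[E\big(Z\mid U,|V|\big)^2\,\Big|\,U\Big]=\sum_{k\ge1}f_k^2\,ER^k\le\frac14\sum_lv_l^4\le\frac Cm. \tag{11}$$

So the $\chi^2$ divergence for one cell is at most $C/m$. For all cells together it is at most $(1+C/m)^K-1$. This tends to zero, because $K/m\asymp n^{(1-2s)/(2s+1)}$.

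Under either prior, the cells are repeated independently with probability $\beta$. Allow at most $2\beta K$ repetitions. This changes each law by $o(1)$ and uses at most $(1+2\beta)Km\le n$ observations. Take the remaining observations at $0$. There $g=0$, so they carry no information. The rule now has two stages and exactly $n$ observations, and $\delta_n\le1/(Km)\le q/n-n^{-2}$.

The mean of $\theta_Q$ is larger by $\lambda$ under $P_1$ than under $P_0$. By (8), the means of $J(g)$ differ by at least $c/\omega$, while its standard deviations are at most $2/(\omega\sqrt K)$. Since $1/\omega\asymp n^{-s/(2s+1)}$, Lemma 2 completes the proof. ∎

The ties in this design are inessential. Move each point by an independent uniform amount less than $n^{-2}$, to the right at $0$ and to the left elsewhere. The bound on $\delta_n$ still holds. Each response mean changes by at most $1/n$, so the total Kullback–Leibler divergence caused by these changes is at most $1/(2n)$.

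**Proof of Theorem 2:** We begin with the upper bound. The estimator corrects a pilot fit with weights that are determined before the corresponding errors are drawn. This idea is due to Deshpande et al. [7]. Here the weights are updated only between groups of periods.

Put $L=\lceil\log n/\log(1/\rho)\rceil$. It suffices to treat $B\le2L$, provided we assume only that each period has at least $n/(4B)$ observations. Indeed, if $B>2L$, merge runs of $\lfloor B/(2L)\rfloor$ periods into $2L$ longer ones. The bound for these, with $\alpha=1/2$, is $Cn^{-1/2}$.

Let $N=\max(1,\lfloor(1-\alpha)B\rfloor)$. Form consecutive groups of observations $\Gamma_1,\dots,\Gamma_N$, where $\Gamma_k$ consists of $\lceil\alpha(1-\rho)\rho^{k-1}B\rceil$ periods. At most $B$ periods are used. The sizes $n_k=|\Gamma_k|$ satisfy

$$n_k\ge c\alpha\rho^kn,\qquad n_k\ge cn/\log n. \tag{12}$$

Choose dyadic lengths $\ell\asymp n^{-1/(2s)}$ and $h\asymp n^{-1/(2s+D)}$, so that $V_h\subset V_\ell$. Let $G_k=G_{\Gamma_k}$ and $G$ act on $V_\ell$. Call such an operator *good* if its spectrum lies in $[a-1/\log n,\ b+1/\log n]$. Let $\mathcal E$ be the event that $G,G_1,\dots,G_N$ are all good.

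In an orthonormal basis chosen cube by cube, $G_k$ is block diagonal with blocks of bounded size. Its compensator is the form $n_k^{-1}\sum_{i\in\Gamma_k}\int\pi_iuf$, whose spectrum lies in $[a,b]$. Each entry of the difference is a martingale whose increments and total conditional variance are bounded by $C/(n_k\ell^D)$.

Freedman's inequality [14] bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2v+2ut)\}$ when the increments are bounded by $u$ and the total conditional variance by $v$. Since $s>D/2$, the number $n_k\ell^D$ is at least a positive power of $n$. Take $t=c/\log n$, apply the same argument to $G$, and sum over the entries. This gives

$$P(\mathcal E^c)\le1/n. \tag{13}$$

For blind rules, (13) and (7), applied on $V_\ell$, already give the rate $n^{-1/2}$.

For general rules, put $\bar p=(a+b)/2$ and let $u_0$ be the projection of $w$ on $V_\ell$. Define

$$u_k=u_{k-1}-G_ku_{k-1}/\bar p$$

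if $G_k$ is good, and $u_k=0$ otherwise. Since $N\le2L$, we always have

$$\|u_k\|_2\le\{\rho+1/(\bar p\log n)\}^k\le C\rho^k. \tag{14}$$

Set $w_i=A_iu_{k-1}(x_i)/(\bar pn_k)$ for $i\in\Gamma_k$, and $w_i=0$ outside the groups. The estimator

$$T=J(\hat g_h)+\sum_iw_i\{Y_i-\hat g_h(x_i)\}$$

depends only on the $B$-period data. On $\mathcal E$, telescoping gives $\sum_iw_if(x_i)=J(f)-\langle u_N,f\rangle$ for $f\in V_\ell$. Choose $g_\ell\in V_\ell$ with $\|g-g_\ell\|_\infty\le C\ell^s$. Then, on $\mathcal E$,

$$\begin{aligned}T-J(g)&=\sum_iw_ie_i+\Big\{\sum_iw_i(g-g_\ell)(x_i)-J(g-g_\ell)\Big\}+\langle u_N,\hat g_h-g_\ell\rangle\\&=:I_1+I_2+I_3.\end{aligned}$$

The term $I_1$ is a sum of martingale differences. By (12) and (14),

$$EI_1^2\le C\sum_k\rho^{2k}/n_k\le C/(\alpha n). \tag{15}$$

By (14) again, $E\sum|w_i|\le C$, so

$$E|I_2|\le C\ell^s\le Cn^{-1/2}. \tag{16}$$

By (6), (14) and the Cauchy–Schwarz inequality,

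$$E|I_3|1_{\mathcal E}\le C\rho^Nn^{-s/(2s+D)}. \tag{17}$$

Since $N\ge(1-\alpha)B-1$, the upper bound in (5) for the clipped estimator follows from (13) and (15)–(17).

For the lower bound we show that, in the $B$-period data, a suitable feedback from the residuals cancels a change of prior. The cancellation comes from integration by parts in the parameter. Woodroofe [13] used that device for a different purpose in sequential designs.

Take $1/h=\lceil(n\log n)^{1/(2s+D)}\rceil$, $K=h^{-D}$, $m=n/K$ and $\varepsilon=c_0h^s$. Then

$$\varepsilon^2m\log n\le1. \tag{18}$$

We must prove $R_n(B)\ge c\rho^B\varepsilon$. The bound $cn^{-1/2}$ is known, so we may assume that $\rho^B\varepsilon\ge n^{-1/2}$. In particular $B\le C\log n$. Let $g=\sum_Q\theta_Q\psi_Q$. Under $P_0$, let the $\theta_Q$ be independent and uniform on $[-\varepsilon,\varepsilon]$.

Put $\gamma=1/(2B)$. In a period of size $\nu$, the rule draws a $\mathrm{Binomial}(\nu,\gamma)$ number, calls that many initial observations *early*, and uses $\pi_i=a$ for them. After the early part of period $k$, it draws a sign $\xi_{k,Q}$ for each cube. For the rest of the period it uses probability $a$ on $Q$ if the sign is $+1$, and $b$ if it is $-1$. The average sampling probability on $Q$ during the period is thus

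$$t(+1)=a\qquad\text{or}\qquad t(-1)=b':=\gamma a+(1-\gamma)b.$$

Under $P_0$ the signs are drawn independently of each other and of the past, with $P_0(\xi=+1)=b'/(a+b')$. Then

$$E_0\,\xi t(\xi)=0,\qquad E_0\,\xi=\rho_1:=\frac{b'-a}{b'+a}. \tag{19}$$

We have $(1-\gamma)\rho\le\rho_1\le\rho$, and hence $\rho_1^B\ge\rho^B/2$.

Fix a cube and drop it from the subscripts of $\theta$ and $\xi$. Put

$$S_k=\sum_{i\text{ in period }k}A_i\psi_Q(x_i)\{Y_i-\theta\psi_Q(x_i)\}.$$

Let $S_k^0$ be the same sum over the early observations, and let $S_{<k}=\sum_{j<k}S_j$. For a small constant $\lambda>0$, define

$$\kappa(\theta)=\lambda\varepsilon(1-\theta^2/\varepsilon^2),\qquad H_k=\rho_1^{B-k}\xi_1\cdots\xi_k\quad(0\le k\le B).$$

Set $z_0=H_0\kappa'(\theta)$ and, for $1\le k\le B$,

$$z_k=(H_k-H_{k-1})\{\kappa'(\theta)+\kappa(\theta)S_{<k}\}+\frac{H_k\,t(\xi_k)}{a}\,\kappa(\theta)\,\frac{S_k^0}{\gamma}. \tag{20}$$

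Write $Z_Q=\sum_{k=0}^Bz_k$. Let $\mathcal G$ be generated by the $B$-period data and all the signs. We claim that

$$E_0[Z_Q\mid\mathcal G]=0. \tag{21}$$

Under $P_0$, condition on all parameters and signs. The periods are then independent. Because the early part has binomial length, the records of a period, marked early or late, have as a multiset the law of an i.i.d. sample.

Consequently, given $\mathcal G$ and the parameters, the marks are independent. By Bayes' formula, a record of period $k$ in $Q$ with $A_i=1$ is early with probability $\gamma a/t(\xi_k)$. Averaging over the marks therefore replaces $S_k^0$ by $\gamma aS_k/t(\xi_k)$. With $S=\sum_kS_k$, this turns $Z_Q$ into

$$H_B\kappa'+\kappa\sum_{k=1}^B\{(H_B-H_k)S_k+H_kS_k\}=H_B\{\kappa'(\theta)+\kappa(\theta)S\}.$$

Given $\mathcal G$, the parameters are independent. The density of $\theta=\theta_Q$ on $[-\varepsilon,\varepsilon]$ is

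$$f(\theta)\propto\exp\Big[-\frac12\sum_{x_i\in Q}A_i\{Y_i-\theta\psi_Q(x_i)\}^2\Big].$$

Since $f'=Sf$ and $\kappa(\pm\varepsilon)=0$, we get $\int(\kappa'+\kappa S)f=\int(\kappa f)'=0$. This proves (21). The argument also shows that, given $\mathcal G$, the parameters and marks of different cubes are independent.

To obtain a probability density we truncate. Let $\tau=C_1\sqrt{m\log n}$. Define $\tilde z_k$ by clipping $S_{<k}$ and $S_k^0/\gamma$ to $[-\tau,\tau]$ in (20). Put $\tilde z_0=z_0$ and $\tilde Z_Q=\sum_k\tilde z_k$.

The number of covariates in $Q$ is binomial with mean $m$. The number of early ones in a given period is binomial with mean at most $4\gamma^2m$, and $\gamma^2m\ge n^c$. Under $P_0$, given the design and the marks, $S_{<k}$ and $S_k^0/\gamma$ are centered normal. Their variances are always at most $n/\gamma^2$. By Chernoff's bound they are at most $8m$ outside an event of probability $e^{-n^c}$. Hence, for $C_1$ large and all $\lambda\le1$,

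$$E_0|Z_Q-\tilde Z_Q|\le n^{-2}. \tag{22}$$

Also $|\kappa'|\le2\lambda$, $|\kappa|\le\lambda\varepsilon$ and $|H_k|\le\rho^{B-k}$, while $\varepsilon\tau\le C_1$ by (18). We can therefore fix $\lambda$, independently of $n$ and $B$, so that $\sum_k|\tilde z_k|\le1/2$. Put

$$\Lambda_k=1+\tilde z_0+\dots+\tilde z_k\in[\tfrac12,\tfrac32].$$

We now define $P_1$. Draw the $\theta_Q$ independently, with density $\Lambda_0$ relative to the uniform law. This is a density because $\int\kappa'=0$. Use the same rule as before, except for the law of the signs. In period $k$, independently over cubes given the past, draw $\xi_k=\xi$ with probability

$$P_0(\xi_k=\xi)\,\frac{\Lambda_k|_{\xi_k=\xi}}{\Lambda_{k-1}},\qquad\xi=\pm1.$$

By (19), both $H_k-H_{k-1}$ and $H_kt(\xi_k)$ average to zero over $\xi_k$. So these two probabilities add to one. For fixed parameters they depend only on earlier signs and on observations already made. They therefore define a sequential rule satisfying (4).

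The ratios telescope, so $dP_1/dP_0=\prod_Q(1+\tilde Z_Q)$. By conditional independence and (21), the likelihood ratio on $\mathcal G$ is $\prod_Q(1+\zeta_Q)$, where

$$\zeta_Q=E_0[\tilde Z_Q\mid\mathcal G]=E_0[\tilde Z_Q-Z_Q\mid\mathcal G],\qquad|\zeta_Q|\le\tfrac12.$$

By (22), the total variation distance between the two laws of the $B$-period data is at most

$$E_0\Big(1-\prod_Q(1+\zeta_Q)\Big)_+\le\sum_QE_0|\zeta_Q|\le Kn^{-2}\to0. \tag{23}$$

Finally, $E_0\theta_Q=0$, whereas

$$E_1\theta_Q=\rho_1^B\,E_0[\theta\kappa'(\theta)]=-\tfrac23\lambda\rho_1^B\varepsilon.$$

By (8), the two means of $J(g)$ differ by at least $c\rho^B\varepsilon\ge cn^{-1/2}$. By (8) and (18), both standard deviations are at most $\varepsilon/\sqrt K\le(n\log n)^{-1/2}$. These bounds and (23) are uniform in $B$, so Lemma 2 gives the lower bound in (5).

The threshold statements follow from (5) and the identity $\rho^{B_n^*}n^{-s/(2s+D)}=n^{-1/2}$, with $\alpha=\eta/(1+\eta)$ in the upper bound. ∎

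## REFERENCES

[1] CHENG, K. F. and LIN, P. E., Nonparametric estimation of a regression function. Z. Wahrsch. verw. Gebiete 57, 223–233 (1981).

[2] FANG, Z., A note about the strong convergence of the nonparametric estimation of a regression function. Technical Report 84-45, Center for Multivariate Analysis, University of Pittsburgh (1984).

[3] GASSER, T. and MÜLLER, H.-G., Kernel estimation of regression functions. Lecture Notes in Math. 757, 23–68 (1979).

[4] LINKE, Y., BORISOV, I., RUZANKIN, P., KUTSENKO, V., YAROVAYA, E. and SHALNOVA, S., Universal local linear kernel estimators in nonparametric regression. arXiv:2207.00786 (2022).

[5] LAI, T. L. and WEI, C. Z., Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist. 10, 154–166 (1982).

[6] NIE, X., TIAN, X., TAYLOR, J. and ZOU, J., Why adaptively collected data have negative bias and how to correct for it. Proc. AISTATS (2018).

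[7] DESHPANDE, Y., MACKEY, L., SYRGKANIS, V. and TADDY, M., Accurate inference for adaptive linear models. Proc. ICML (2018).

[8] HADAD, V., HIRSHBERG, D. A., ZHAN, R., WAGER, S. and ATHEY, S., Confidence intervals for policy evaluation in adaptive experiments. Proc. Natl. Acad. Sci. USA 118 (2021).

[9] KHAMARU, K., DESHPANDE, Y., LATTIMORE, T., MACKEY, L. and WAINWRIGHT, M. J., Near-optimal inference in adaptive linear regression. arXiv:2107.02266 (2021).

[10] LATTIMORE, T., A lower bound for linear and kernel regression with adaptive covariates. Proc. COLT (2023).

[11] LIN, L., YING, M., GHOSH, S., KHAMARU, K. and ZHANG, C.-H., Statistical limits of adaptive linear models: low-dimensional estimation and inference. Proc. NeurIPS (2023).

[12] ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A., Semiparametric minimax rates. Electron. J. Statist. 3, 1305–1321 (2009).

[13] WOODROOFE, M., Very weak expansions for sequentially designed experiments: linear models. Ann. Statist. 17, 1087–1102 (1989).

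[14] FREEDMAN, D. A., On tail probabilities for martingales. Ann. Probab. 3, 100–118 (1975).
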